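# The Price of Choosing Simulators Online in Multi-Fidelity Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-fidelity reinforcement learner must decide which of several simulators to sample next. We measure the cost of making this decision without hindsight. The setting is an episodic task of horizon $H$ with $D$ fidelity levels, ordered only by optimism of their optimal values. The benchmark is the cheapest certificate: a set of queries with which Bellman backups and heuristic transfer rule out every policy that has not been evaluated in the real world, up to a tolerance $\epsilon$. For $H\ge3$, $D<H$, $\epsilon\le1/8$, generative access, and any nondecreasing simulator costs, the best possible ratio of learning cost to certificate cost is $\Theta\big(\binom{H+D-1}{D-1}/\epsilon\big)$. The factor $1/\epsilon$ disappears when transitions are deterministic. For $\epsilon\le 1/(8HD)$, exponential growth persists even if all simulators share the same known transitions. In particular, some chains have a certificate of $O(D^2)$ samples and yet require $\Omega(4^D/D)$ samples to learn. We also determine how the overhead can be divided among the levels.**

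***Index Terms*—Reinforcement Learning, Multi-Fidelity Simulation, Lower Bounds, Competitive Analysis**

## I. INTRODUCTION

Simulators can spare a reinforcement learning (RL) agent many real-world trials, but they have costs of their own. The Multi-Fidelity Reinforcement Learning (MFRL) framework of Cutler, Walsh, and How [1] arranges simulators in a chain of increasing cost that ends in the real world. The optimal values of each simulator are assumed to be optimistic for the next, so values learned cheaply can prune actions at more expensive levels.

For bandits, Ref. [1] shows that a suboptimal action is tried in the real world only when no simulator could have ruled it out. For problems with many states, its bound on simulator samples is polynomial in the size of the whole model [1, Thm. 3], and the authors point out that their necessity argument does not carry over directly. The whole model can be far larger than the part that matters, since a few samples taken at the right levels may prune almost everything. We ask whether a better rule for choosing simulators can always come close to the cost of those few samples.

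It cannot, and the obstruction has a simple description. An action can be ruled out by following it for some steps in an accurate simulator, continuing in a cruder one, and so on down the chain. Call such a nonincreasing assignment of levels to time steps a *schedule*. With horizon $H$ and $D$ levels there are

$$W_H=\binom{H+D-1}{D-1}$$

schedules. We show that a learner can be forced to pay for essentially all of them when one would have sufficed. We also show that this is the worst that can happen under deterministic transitions, even against a benchmark that uses different schedules in different parts of the state space.

Our contributions are as follows.

1) We prove a lower bound of $\Omega(W_{H-2}/\epsilon)$ on the ratio of learning cost to certificate cost. It applies to randomized learners with generative access, for all nondecreasing simulator costs and all $\epsilon\le1/8$.
2) For $\epsilon\le1/(8HD)$, we construct chains with identical, known transitions in which $HD+1$ samples certify the optimal policy but learning takes $\Omega(W_{H-3})$ samples. Model size in the bounds of [1] therefore cannot be replaced by any polynomial in certificate size, $H$, $D$, and $1/\epsilon$.
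3) We give an algorithm, using generative access, with ratio $W_H/\epsilon$, or $W_H$ under deterministic transitions. For deterministic learners and transitions and fixed $D$, the optimal ratio is thus $(1+o(1))H^{D-1}/(D-1)!$ as $H$ grows.

The ratio bounds extend to weighted form, which gives a Kraft-type inequality for the overheads attainable at the different levels.

## II. RELATED WORK

Most theory on transfer from simulators treats the simulator, or its value function, as free and counts only real samples. Transferred values can direct exploration [3], [4]. Approximate models may give no worst-case benefit [5], [6], although they help under further conditions [5], [7]. By contrast, we charge for every level, and the difficulty is to decide which values are worth computing.

Costs at all levels are counted in *multi-fidelity bandits*, where lower bounds and near-optimal algorithms are known [8]–[10]. An arm offers only $D$ choices of fidelity. The growth studied here comes from changing fidelity within a trajectory.

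In *heuristic search*, A\* with a free consistent heuristic is optimally efficient up to ties [11]. When heuristics are themselves computed by search, a hierarchy of relaxations does not reduce the set of expanded nodes [12], though hierarchies of state abstractions can help [13]. Lazy path planning has worst-case optimality guarantees for the number of edge evaluations [14], and related search methods allow several estimators per edge [15]. Those estimators share one graph and are ordered edge by edge, so a candidate path involves at most $HD$ evaluations. The chains of [1] are ordered only through their optimal values. We know of no earlier upper or lower bound on the competitive ratio for such chains.

Comparison with the cheapest certificate comes from the theory of *priced information* of Charikar et al. [16]. Cicalese and Laber [17] showed that, for monotone Boolean functions under worst-case prices, the optimal ratio equals the size of the largest minimal certificate. Our algorithm uses the same principle: it spreads payment over a set of queries that must intersect the certificate. The accounting goes back to Bar-Yehuda and Even [18], and our Lemma 2 is a standard search argument. The new parts are the embeddings into optimistic chains and the construction of an intersecting set of matching size, including under random transitions.

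## III. BACKGROUND AND ASSUMPTIONS

### A. Simulator Chains

Simulators $\Sigma_1,\dots,\Sigma_D$ are finite Markov decision processes, and $\Sigma_D$ is the real world. They share known state sets $S_1,\dots,S_H$, a start state $s_1\in S_1$, and action sets that may depend on the state. In $\Sigma_d$, a pair $x=(s,a)$ with $s\in S_h$ has reward $R_d(x)$. It then moves according to $T_d(\cdot\mid x)$, either to $S_{h+1}$ or to a terminal state of value zero. Pairs at step $H$ terminate.

Rewards are nonpositive, and $-R_d(x)$ is called the *penalty*. We normalize so that every trajectory in any one simulator has total penalty at most 1. Policies are deterministic. We write $Q_d^*$ for the optimal action values of $\Sigma_d$, and $V^\pi$ and $V^*$ for real-world values at $s_1$.

**Definition 1** (after [1]). *The chain is* optimistic*, with known tolerances $\beta_d\ge0$, if $Q^*_{d+1}(x)\le Q^*_d(x)+\beta_d$ for all $x$ and all $d<D$.*

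This is the episodic form of the discounted model in [1], with the identity state mappings used in its analysis.

### B. Queries and Costs

In the "Knows What It Knows" (KWIK) framework [2], which underlies MFRL, a pair is sampled until it becomes known. We take making one pair known as the unit of work.

**Assumption 1.** *A query $(x,d)$ returns $R_d(x)$ and $T_d(\cdot\mid x)$ at cost $\lambda_d$, where $0<\lambda_1\le\dots\le\lambda_D$. Any pair may be queried.*

In a deterministic simulator a query is a single sample. Exact answers and generative access only strengthen the lower bounds. For the upper bound, Section V-D allows estimation error.

### C. Certificates and Objectives

Let $K$ be a set of answered queries. MFRL bounds a value by using the heuristic from the level below and the data at the current level. Accordingly, set $U_0^K=0$ and $\beta_0=0$, and define

$$U_d^K(x)=\min\Big\{0,\;\;U_{d-1}^K(x)+\beta_{d-1},\;\;R_d(x)+\sum_{s'}T_d(s'\mid x)\max_{a}U_d^K(s',a)\Big\},\tag{1}$$

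where the third term, the *backup*, is present only if $(x,d)\in K$.

For a policy $\pi$, define $U_D^{K,\pi}$ in the same way, but with the maximum at level $D$ replaced by the choice $a=\pi(s')$. Let $u(K,\pi)=U_D^{K,\pi}(s_1,\pi(s_1))$. Let $\mathrm{esc}(K,\pi)$ be the probability that $\pi$, run in $\Sigma_D$, takes a pair $x$ with $(x,D)\notin K$.

**Lemma 1.** *We have $Q_d^*\le U_d^K\le0$ and $Q_D^\pi\le U_D^{K,\pi}\le U_D^K$. These upper bounds do not increase as $K$ grows, and $V^\pi\ge u(K,\pi)-\mathrm{esc}(K,\pi)$.*

All proofs are in the Appendix.

**Definition 2.** *A set $C$ of queries is an* $\epsilon$-certificate *if every policy $\pi$ is either* pruned*, meaning $u(C,\pi)<V^*-\epsilon$, or* covered*, meaning $\mathrm{esc}(C,\pi)\le\epsilon$.*

This extends to policies the bandit dichotomy of [1], in which an arm is either ruled out or tried. By Lemma 1, a policy that is greedy for $U_D^C$ cannot be pruned. It is therefore covered and $\epsilon$-optimal, and an agent holding the answers to $C$ can verify this.

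Certificates do not use the second kind of transfer in MFRL, which copies high-fidelity parameters into lower-level models. Definition 1 does not make that step sound. For example, let start actions $a$ and $b$ both lead to a state with a single final action. In units of $1/4$, give these three actions penalties $(0,2,0)$ in $\Sigma_1$ and $(2,0,2)$ in $\Sigma_2$. The chain is optimistic with $\beta_1=0$, and $b$ is optimal in $\Sigma_2$ with total penalty 2. After the final penalty is copied into $\Sigma_1$, action $b$ appears to have total penalty 4. Our lower bounds place no restriction on how the learner uses its data.

An *$\epsilon$-learner* for a class of chains returns a $3\epsilon$-optimal policy for $\Sigma_D$ with probability at least $7/8$ on every chain in the class. Given positive weights $c=(c_1,\dots,c_D)$, let

$$\|C\|_c=\sum_{(x,d)\in C}c_d\lambda_d .$$

The learner's *ratio* is the supremum of $E[\text{cost}]/\|C\|_c$ over chains in the class and their $\epsilon$-certificates $C$. Here $H$, $D$, and the costs are fixed, while the state and action sets are arbitrary. Weights $c_d=1$ give the usual competitive ratio.

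A *schedule* of length $h$ is a sequence $D\ge\sigma_1\ge\dots\ge\sigma_h\ge1$. Exactly $\binom{h-1+D-d}{D-d}$ of these end at level $d$. Our bounds are stated in terms of

$$\kappa_h(c)=\sum_{d=1}^D\frac1{c_d}\binom{h-1+D-d}{D-d},\qquad \kappa_h(1,\dots,1)=W_h=\binom{h+D-1}{D-1}.\tag{2}$$

## IV. HARD SIMULATOR CHAINS

We give two constructions, both with all $\beta_d=0$. In each, the start state offers an action *safe*, which terminates, and an action *enter*. Every schedule provides a separate way to rule out *enter*, and the learner cannot tell which one will work.

### A. The Last Two Steps

Both constructions end as follows, with a penalty unit $\Delta>0$.

The states at step $H-1$ are called *exits*. Exit $e$ has a level $\ell(e)$, a *bypass* action that terminates with penalty $\Delta$, and $M_e$ further actions called *doors*. An open door has penalty 0 and leads to the *hall*, the only state at step $H$. A shut door has penalty $\Delta$, and each construction specifies where it leads. The hall has $N$ actions.

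Only two things are hidden from the learner.

- For each exit there is an index $i_e\in\{0,\dots,M_e\}$. At levels $d\ge\ell(e)$, only door $i_e$ is open, and none is open if $i_e=0$. At levels below $\ell(e)$, all doors are open.
- There is an index $y\in\{0,\dots,N\}$. At every level, hall action $y$ has penalty 0 and the others have penalty $\Delta$. If $y=0$, all have penalty $\Delta$.

An instance is *clear* if all the indices are nonzero. It is *blocked at $e$* if $y=0$, $i_e=0$, and all other indices are nonzero. At every level, every exit has optimal value $0$ in a clear instance and $-\Delta$ in a blocked one.

**Lemma 2.** *Let $Z=\sum_e\lambda_{\ell(e)}M_e$ and $N=\lceil Z/\lambda_1\rceil$. An algorithm that classifies every clear or blocked instance correctly with probability at least $7/8$ has expected cost at least $Z/64$ on some blocked instance. If it is deterministic, it has cost at least $Z$ on some blocked instance.*

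### B. A Chain with Equal Values

In the first construction, the state records the levels that have been used. Let $L=H-2$ and $\Delta=1$, and fix an integer $n\ge1$. For $1\le k\le L$, the states at step $k+1$ are the pairs $(m,\sigma)$, where $m\in\{1,\dots,n\}$ and $\sigma$ is a schedule of length $k$.

- *Safe* has penalty $1/(2n)$.
- *Enter* has penalty 0. In $\Sigma_d$ it leads to $(m,(d))$ with $m$ uniformly random.
- For $k<L$, state $(m,\sigma)$ has one action, with penalty 0. In $\Sigma_d$ it appends $\min\{d,\sigma_k\}$ to $\sigma$.
- For $k=L$, state $(m,\sigma)$ is an exit of level $\sigma_L$. Shut doors terminate.

### C. A Chain with Equal Dynamics

The first construction relies on simulators that disagree about transitions. In the second, transitions are deterministic and identical at all levels, and the record is kept by shifting penalties between time steps.

Let $L=H-3$ and $\Delta=1/(HD)$. For each schedule $\sigma$ of length $k$, with $0\le k\le L$, there is a pair $x_\sigma$ at step $k+1$ that leads to a state $s_\sigma$. The pair $x_\emptyset$ is *enter*. The *label* of $\sigma$ is its last entry, or $D$ if it is empty.

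For $k<L$, the pairs available at $s_\sigma$ are $x_{(\sigma,j)}$ for $j$ from 1 to the label of $\sigma$. For $k=L$, state $s_\sigma$ is an exit whose level is its label. Shut doors lead to the hall, as open ones do.

*Safe* has penalty $(D-\frac12)\Delta$. If $\sigma$ has length $k$ and label $j$, the penalty of $x_\sigma$ in $\Sigma_d$ is $\Delta$ times

$$\begin{cases}j-d&\text{if } d\le j\text{ and }k<L,\\ j-1&\text{if } d\le j\text{ and }k=L,\\ d&\text{if } d>j.\end{cases}\tag{3}$$

Among levels $d\le j$, the lower ones charge more now and less later. The totals agree, so Definition 1 does not detect the difference.

### D. Theoretical Analysis

The first construction gives the general lower bound.

**Theorem 1.** *Let $H\ge3$, $0<\epsilon\le1/8$, and all $\beta_d=0$. Fix any costs $\lambda$ and weights $c$.*

*(a) Every $\epsilon$-learner for optimistic chains has ratio at least $\kappa_{H-2}(c)/(1024\,\epsilon)$.*

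*(b) Every $\epsilon$-learner for optimistic chains with deterministic transitions has ratio at least $\kappa_{H-2}(c)/64$. If the learner is deterministic, its ratio is at least $\kappa_{H-2}(c)$.*

*Both bounds are witnessed by chains with $Q_1^*=\dots=Q_D^*$.*

In these chains every simulator has perfect fidelity in the sense of [1], although the learner is not told so. The second construction removes all uncertainty about dynamics, at the price of one more step and a smaller $\epsilon$.

**Theorem 2.** *Let $H\ge4$, $0<\epsilon\le1/(8HD)$, and all $\beta_d=0$. Consider optimistic chains whose levels share one known deterministic transition function. For any $\lambda$ and $c$, every $\epsilon$-learner for this class has ratio at least $\kappa_{H-3}(c)/64$. If the learner is deterministic, its ratio is at least $\kappa_{H-3}(c)$.*

**Corollary 1.** *Under the hypotheses of Theorem 2, there is a family of chains, each with at most $(H+2)W_{H-3}$ state/action pairs and an $\epsilon$-certificate of at most $HD+1$ queries, such that every $\epsilon$-learner for the class makes at least $W_{H-3}/64$ queries in expectation on some member. For $H=D+2$, this is $\Omega(4^D/D)$.*

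The number of queries is thus at least an $\Omega(1/H)$ fraction of the number of pairs. The separation also holds under the trajectory-only access of [1, Assumption 2]. That restriction cannot help the learner, and because the transitions are shared, each query in the certificate can be collected in one episode.

## V. A MATCHING ALGORITHM

### A. The Algorithm

The algorithm maintains a set of queries that might overturn its current policy and saves toward all of them at once.

Given $K$, let $\pi_d$ be greedy for $U_d^K$. The *support tree* is a random tree whose nodes are labeled by queries. Its root is $((s_1,\pi_D(s_1)),D)$. A node $(x,d)$ has the following children:

- a *lower child* $(x,d-1)$, if $d>1$;
- a *forward child* $((s',\pi_d(s')),d)$ with $s'\sim T_d(\cdot\mid x)$, if $(x,d)\in K$ and $s'$ is not terminal.

All draws are independent. For $q\notin K$, let $w(q)$ be the expected number of nodes labeled $q$. The tree involves only known transitions, so $w$ can be computed by one forward pass over steps and levels, without further queries.

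**Algorithm 1** Balanced Multi-Fidelity Learning

1. **Input:** costs $\lambda$, weights $c$, tolerances $\beta$, accuracy $\epsilon$.
2. **Initialize:** $K:=\emptyset$, and an account $b(q):=0$ for every query $q$.
3. Compute the bounds (1) and the greedy policies $\pi_1,\dots,\pi_D$.
4. If $\mathrm{esc}(K,\pi_D)\le2\epsilon$, **return** $\pi_D$.
5. Compute $w$. Raise the account of every $q=(x,d)\notin K$ at rate $w(q)/c_d$, until some such account reaches its cost $\lambda_d$.
6. Make every new query whose account is full, add it to $K$, and go to line 3.

### B. Example

With $D=2$ and deterministic transitions, the support tree consists of one real trajectory and a simulated continuation from each of its pairs. Each of these at most $H+1$ paths stops at its first unknown pair, and those pairs are the ones being funded.

Suppose $H=2$ and *safe* has penalty $1/2$. In the real world, *enter* terminates with penalty 1. In the simulator it leads, at no penalty, to a state with $N$ actions of penalty 1. A method that solves $\Sigma_1$ before moving up spends $\Omega(N\lambda_1)$. Two real queries form a certificate, so by the next theorem Algorithm 1 with unit weights spends at most $6\lambda_2$, whatever $N$ is.

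### C. Theoretical Analysis

The support tree has few unknown nodes, and it is likely to meet any set of queries that prunes or covers $\pi_D$.

**Lemma 3.** *Let $K$ and $C$ be sets of queries, and let $P$ be the probability that the support tree of $K$ has a node in $C\setminus K$. Then*

*(a) $\sum_{x:(x,d)\notin K}w(x,d)\le\binom{H-1+D-d}{D-d}$ for every $d$;*

*(b) $u(K,\pi_D)-u(C,\pi_D)\le P$;*

*(c) $\mathrm{esc}(K,\pi_D)-\mathrm{esc}(C,\pi_D)\le P$.*

**Theorem 3.** *Let $0<\epsilon<1$. On every optimistic chain, Algorithm 1 returns a $2\epsilon$-optimal policy. For every $\epsilon$-certificate $C$, its cost is at most $\kappa_H(c)\|C\|_c/\epsilon$. If transitions are deterministic, its cost is at most $\kappa_H(c)\|C\|_c$.*

The upper and lower bounds differ by two steps of horizon, which is a constant factor when $D<H$.

**Corollary 2.** *Let $H\ge3$, $D<H$, $0<\epsilon\le1/8$, and all $\beta_d=0$. For all $\lambda$ and $c$, the optimal ratio is $\Theta(\kappa_H(c)/\epsilon)$ in general and $\Theta(\kappa_H(c))$ under deterministic transitions, with absolute constants. For deterministic learners and transitions, unit weights, and fixed $D$, it is $(1+o(1))H^{D-1}/(D-1)!$ as $H\to\infty$.*

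The weights describe which combinations of overheads are possible. Suppose we want a deterministic learner, on deterministic chains, whose cost is at most that of any certificate when level $d$ is charged $c_d$ times its true price. Theorems 1 and 3 show that such a learner exists if

$$\sum_{d=1}^D\frac1{c_d}\binom{H-1+D-d}{D-d}\le1,\tag{4}$$

and only if (4) holds with $H-2$ in place of $H$. The real world has coefficient 1, so its overhead can be made arbitrarily close to 1 by raising the others. A simulator $k$ levels below it always has overhead at least $\binom{H-3+k}{k}$.

### D. Estimated Models

A KWIK learner returns estimates in place of exact parameters. In that case $\lambda_d$ is the cost of the samples needed to make one pair known, both for the learner and for the certificate.

**Theorem 4.** *Suppose each query returns a reward and a next-state distribution with error at most $\epsilon/(8H)$, the latter in total variation. Run Algorithm 1 on these estimates, truncating backups below at $-1$. It returns a $3\epsilon$-optimal policy at cost at most $2\kappa_H(c)\|C\|_c/\epsilon$, for every $\epsilon$-certificate $C$ of the true chain.*

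## VI. CONCLUSIONS

When simulators are related only by optimism of their optimal values, the price of choosing among them online is governed by the number of fidelity schedules. In the worst case it is linear in the horizon for one simulator and a real system, quadratic for two simulators, and exponential when the chain length and horizon grow together. Exponential growth persists when the simulators happen to have equal values, and when they are known to have equal dynamics.

The upper bound has two limitations. It uses generative access, and it competes with certificates based on (1), not with every conceivable proof of optimality. The lower bounds depend on neither. The optimal ratio under trajectory-only access with random transitions remains open.

## APPENDIX

*Proof of Lemma 1:* Use induction upward on the level and, within a level, backward on the step. Each term of (1) is at least $Q_d^*(x)$. This holds for the first because rewards are nonpositive, for the second by Definition 1 (it is 0 when $d=1$), and for the third by the Bellman equation. The same argument, with $Q_D^\pi\le Q_D^*$, gives $Q_D^\pi\le U_D^{K,\pi}$. The recursion is monotone in its inputs. Replacing a maximum by a fixed action, or adding backups, can therefore only lower it. In particular, all the bounds lie in $[-1,0]$.

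The difference $U_D^{K,\pi}(x)-Q_D^\pi(x)$ is at most 1 if $(x,D)\notin K$. Otherwise it is at most the expected difference at the next pair taken by $\pi$. Unrolling gives $u(K,\pi)-V^\pi\le\mathrm{esc}(K,\pi)$. ■

*Proof of Lemma 2:* Say that a door of $e$ is *examined* when it is queried at a level $d\ge\ell(e)$. This costs at least $\lambda_{\ell(e)}$. Only such queries and hall queries have answers that depend on the hidden indices.

Consider first a deterministic algorithm. An adversary reports penalty $\Delta$ for every hall action. It reports each newly examined door as shut, with one exception: the last unexamined door of an exit is reported open if another exit still has an unexamined door. Continue until all doors have been examined or all hall actions have been queried.

Before that moment, the answers are consistent with a clear instance, because every exit has an open or unexamined door and some hall action is unqueried. They are also consistent with an instance blocked at any unfinished exit. The algorithm therefore cannot stop earlier. When that moment arrives, it has paid at least $\min\{Z,N\lambda_1\}=Z$, and the answers are still consistent with a blocked instance. If the moment never arrives, its cost on a blocked instance is infinite.

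Now suppose a randomized algorithm has expected cost below $Z/64$ on every blocked instance. Truncate it so that it answers "clear" whenever its next query would take the cost above $Z/8$. By Markov's inequality, the truncated algorithm answers "blocked" with probability at least $3/4$ on every blocked instance. On every clear instance it does so with probability at most $1/8$.

Draw each $i_e$ independently and uniformly from $\{1,\dots,M_e\}$, set $y=0$, and call this random instance $I$. We compare runs that use the same internal randomness.

Changing $y$ to an independent uniform nonzero value produces a clear instance. The run changes only if that hall action is queried on $I$, which has probability at most $Z/(8\lambda_1N)\le1/8$. So the answer on $I$ is "blocked" with probability at most $1/4$.

Changing $i_e$ to 0 instead produces a blocked instance. The run changes only if door $i_e$ is examined on $I$. Hence, for every $e$, that door is examined on $I$ with probability at least $3/4-1/4=1/2$.

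Fix the internal randomness and the other indices. The order in which doors of $e$ are examined, until the open one is found, is then fixed. So the open door is among the first $k$ examined with probability at most $k/M_e$. Consequently, more than $k$ doors of $e$ are examined with probability at least $1/2-k/M_e$. The expected number examined is at least

$$\sum_{k\ge0}\max\Big\{0,\frac12-\frac k{M_e}\Big\}>\int_0^{M_e/2}\Big(\frac12-\frac t{M_e}\Big)dt=\frac{M_e}8 .$$

Summing over exits, the expected cost on $I$ exceeds $Z/8$. This contradicts the truncation. ■

*Proof of Theorem 1:* Use the chain of Section IV-B. For part (a), take $n=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$. For part (b), take $n=1$, which makes transitions deterministic. In both cases $\epsilon\le1/(8n)$.

We first check that the chain is valid. Every trajectory has penalty at most 1. In a blocked instance, every pair except *safe* has optimal value $-1$ at every level, so $Q_1^*=\dots=Q_D^*$. In a clear instance, only the values of doors depend on the level. An open door has value 0, a shut door has value $-1$, and no door reopens as the level rises. Both kinds of instance are therefore optimistic.

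The real optimal value of *enter* is 0 in clear instances and $-1$ in blocked ones, while *safe* has value $-1/(2n)$. The wrong first action loses at least $1/(2n)>3\epsilon$. An $\epsilon$-learner thus classifies the instances as Lemma 2 requires.

Next we exhibit a certificate for an instance blocked at $e=(m,\sigma)$. Let $x_1$ be *enter*. For $2\le h\le L$, let $x_h$ be the pair at state $(m,(\sigma_1,\dots,\sigma_{h-1}))$. Let $C$ contain *safe* at level $D$, each $x_h$ at level $\sigma_h$, and all actions of $e$ at level $\sigma_L$.

All actions of $e$ have penalty 1 at level $\sigma_L$, so $\max_aU^C_{\sigma_L}(e,a)\le-1$. For $h\ge2$, pair $x_h$ leads at level $\sigma_h$ to $(m,(\sigma_1,\dots,\sigma_h))$. Backward induction using (1) gives

$$U^C_{\sigma_{h-1}}(x_h)\le U^C_{\sigma_h}(x_h)\le-1\qquad(2\le h\le L).$$

At level $\sigma_1$, *enter* reaches $(m,(\sigma_1))$ with probability $1/n$, and all bounds are nonpositive. Hence

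$$U_D^C(x_1)\le U^C_{\sigma_1}(x_1)\le-\frac1n<-\frac1{2n}-\epsilon=V^*-\epsilon .$$

Policies that choose *enter* are pruned, and those that choose *safe* are covered. So $C$ is an $\epsilon$-certificate.

Finally, for a parameter $\Lambda>0$, give each exit of level $d$ exactly $\lceil\Lambda/(c_d\lambda_d)\rceil$ doors. Then $\|C\|_c\le\Lambda+(H+1)\max_dc_d\lambda_d$, whichever exit is blocked. There are $n\binom{L-1+D-d}{D-d}$ exits of level $d$, so $Z\ge n\Lambda\kappa_L(c)$. Apply Lemma 2 and let $\Lambda\to\infty$. The ratio is at least $n\kappa_L(c)/64$, and at least $n\kappa_L(c)$ for a deterministic learner. ■

*Proof of Theorem 2:* Use the chain of Section IV-C. Every trajectory has penalty at most $((L+1)D+2)\Delta\le1$. Write $J_d=-Q_d^*/\Delta$. Let $z=0$ in clear instances and $z=1$ in blocked ones. We claim that if $\sigma$ has length $k$ and label $j$, then

$$J_d(x_\sigma)=\begin{cases}j-1+z&\text{if }d\le j,\\(L-k+1)\,d+z&\text{if }d>j.\end{cases}\tag{5}$$

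If $d>j$, all later labels are also below $d$. Each of the $L-k+1$ remaining steps before an exit then costs $d$, which gives the second case.

For $d\le j$, use backward induction on $k$. The case $k=L$ is immediate from (3). If $k<L$, a pair at $s_\sigma$ with label $j'\ge d$ has $J_d=j'-1+z$, and one with label $j'<d$ has $J_d\ge d+z$. The minimum is $d-1+z$, attained at $j'=d$. Adding the penalty $j-d$ proves (5).

The right side of (5) is nondecreasing in $d$. Door penalties are nondecreasing in $d$, and the values of all remaining pairs do not depend on $d$. The chain is therefore optimistic.

By (5), *enter* has $J_D=D-1+z$, while *safe* has $J_D=D-\frac12$. The wrong first action loses at least $\Delta/2>3\epsilon$, so an $\epsilon$-learner classifies the instances.

Suppose the instance is blocked at $e=s_\sigma$. Let $x^k$ be the pair of the length-$k$ prefix of $\sigma$, and put $\sigma_0=D$, so that $x^k$ has label $\sigma_k$. Let $C$ contain

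- *safe* at level $D$;
- $x^L$ and all actions of $e$, at level $\sigma_L$;
- for each $k<L$, the pair $x^k$ at level $\sigma_{k+1}$;
- for each $k<L$, every pair with label $j\ne\sigma_{k+1}$ at the state following $x^k$, at level 1 if $j>\sigma_{k+1}$ and at level $\sigma_{k+1}$ otherwise.

Then $|C|\le LD+3+M_e\le HD+M_e$.

Write $G_d=-U_d^C/\Delta$. By (1), $G_d$ is nonnegative and nondecreasing in $d$. We show by backward induction that $G_{\sigma_k}(x^k)\ge\sigma_k$. For $k=L$, the backup gives at least $(\sigma_L-1)+1$.

For $k<L$, put $d=\sigma_{k+1}$ and consider a pair with label $j$ at the state following $x^k$. It satisfies $G_d\ge d$ in each of three cases:

- If $j=d$, this is the induction hypothesis.
- If $j>d$, its level-1 penalty is $j-1\ge d$ units, so $G_d\ge G_1\ge d$.
- If $j<d$, its level-$d$ penalty is $d$ units.

The backup at $x^k$ now gives $G_{\sigma_k}(x^k)\ge G_d(x^k)\ge(\sigma_k-d)+d=\sigma_k$.

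At $k=0$ this says that $U_D^C(x_\emptyset)\le-D\Delta<V^*-\epsilon$. So policies that choose *enter* are pruned, the others are covered, and $C$ is an $\epsilon$-certificate.

Choose the numbers of doors as in Theorem 1. Then $\|C\|_c\le\Lambda+(HD+1)\max_dc_d\lambda_d$ and $Z\ge\Lambda\kappa_L(c)$. Apply Lemma 2 and let $\Lambda\to\infty$. ■

*Proof of Corollary 1:* Take the blocked instances of the preceding proof with every $M_e=1$, and apply Lemma 2 with unit costs so that it counts queries. Then $Z=N=W_L$ and $|C|\le HD+1$. There are at most $(L+1)W_L$ pairs $x_\sigma$, together with $2W_L$ exit pairs, $W_L$ hall pairs, and *safe*. The total is at most $(H+2)W_L$. For $H=D+2$, we have $W_L=\binom{2D-2}{D-1}\ge4^{D-1}/(2D-1)$. ■

*Proof of Lemma 3:* (a) The path from the root to a node of level $d$ moves to a lower child $D-d$ times, at steps $1\le h_1\le\dots\le h_{D-d}\le H$. There are $\binom{H-1+D-d}{D-d}$ such sequences. Nodes with the same sequence lie on a single path of forward children. Only the last node of that path can lie outside $K$. The bound therefore holds for every realization of the tree.

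(b) Let $U_d'=U_d^{K\cup C}$ for $d<D$, and let $U_D'=U_D^{K\cup C,\pi_D}$. Let $p(x,d)$ be the probability that a tree grown from $(x,d)$ has a node in $C\setminus K$. We show that

$$U_d^K(x)-U_d'(x)\le p(x,d)\tag{6}$$

by induction upward on the level and backward on the step.

If $(x,d)\in C\setminus K$, then $p(x,d)=1$, and (6) holds because both bounds lie in $[-1,0]$. Otherwise the two minima in (1) have the same terms present, and it suffices to bound the difference in each term.

The first terms are equal. The second terms are equal if $d=1$, and otherwise their difference is at most $p(x,d-1)\le p(x,d)$.

If backups are present, the one for $U^K_d$ uses the action $\pi_d(s')$ at each successor $s'$. The one for $U_d'$ uses either that action or a maximum over actions. Their difference is thus at most

$$\sum_{s'}T_d(s'\mid x)\,p\big((s',\pi_d(s')),d\big)\le p(x,d),$$

where the sum is over nonterminal states. This proves (6).

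Since $\pi_D$ is greedy, $U_D^K=U_D^{K,\pi_D}$. At the root, (6) reads $u(K,\pi_D)-u(K\cup C,\pi_D)\le P$. Monotonicity gives $u(K\cup C,\pi_D)\le u(C,\pi_D)$, and (b) follows.

(c) The level-$D$ nodes are distributed as a real trajectory of $\pi_D$, stopped at its first pair outside $K$. If such a pair occurs, then either its query belongs to $C\setminus K$ or the trajectory escapes $C$. A union bound gives (c). ■

*Proof of Theorem 3:* If the algorithm does not stop at line 4, some unknown query has positive weight, so the iteration adds a query to $K$. The algorithm therefore terminates. By Lemma 1, $u(K,\pi_D)=\max_aU_D^K(s_1,a)\ge V^*$ throughout, and the returned policy has value at least $V^*-2\epsilon$.

Consider an iteration that does not stop. If $C$ prunes $\pi_D$, Lemma 3(b) gives $P>\epsilon$. If $C$ covers $\pi_D$, Lemma 3(c) gives $P>2\epsilon-\epsilon=\epsilon$. In both cases

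$$\sum_{q\in C\setminus K}w(q)\ge P>\epsilon.\tag{7}$$

Let $\tau$ be the total time for which accounts are raised in line 5. By Lemma 3(a), the sum of all accounts grows at rate at most $\kappa_H(c)$. Every query made has a full account, so the total cost is at most $\kappa_H(c)\tau$.

By (7), the quantity $\sum_{(x,d)\in C}c_d\,b(x,d)$ grows at rate at least $\epsilon$. It never exceeds $\|C\|_c$, so $\tau\le\|C\|_c/\epsilon$.

If transitions are deterministic, the support tree is not random. Then $P>0$ implies $P=1$, and $\tau\le\|C\|_c$. ■

*Proof of Corollary 2:* For $k=D-d\le H-2$,

$$\binom{H-1+k}{k}\Big/\binom{H-3+k}{k}=\Big(1+\frac k{H-1}\Big)\Big(1+\frac k{H-2}\Big)\le4 .$$

Thus $\kappa_H(c)\le4\kappa_{H-2}(c)$, and Theorems 1 and 3 agree up to constants. For fixed $D$, both $W_{H-2}$ and $W_H$ equal $(1+o(1))H^{D-1}/(D-1)!$. ■

*Proof of Theorem 4:* Fix a run, and define the estimates for queries never made to be the true parameters. Hats denote quantities computed from the estimates. Let $\bar\epsilon=\epsilon/(8H)$ and $\eta=2H\bar\epsilon=\epsilon/4$.

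All estimated bounds lie in $[-1,0]$, so each backup adds at most $2\bar\epsilon$ to the error. Taking minima adds none. Truncation adds none either, because true backups are at least $-1$. By induction, for every set of queries and every policy, the error at step $h$ is at most $2(H-h+1)\bar\epsilon\le\eta$ at every level. Coupling the transitions shows that escape probabilities have error at most $H\bar\epsilon\le\eta$.

Lemma 3 holds for the estimated quantities. Its proof uses only the form and monotonicity of the recursion and the range $[-1,0]$, and truncation is monotone and nonexpansive. Also, $\hat u(K,\pi_D)=\max_a\hat U_D^K(s_1,a)\ge V^*-\eta$.

Consider an iteration that does not stop. If $C$ prunes $\pi_D$, then $\hat u(C,\pi_D)<V^*-\epsilon+\eta$, so $\hat P>\epsilon-2\eta$. If $C$ covers $\pi_D$, then $\hat P>2\epsilon-(\epsilon+\eta)$. In both cases $\hat P>\epsilon/2$, and the accounting in Theorem 3 gives the cost bound.

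On termination, Lemma 1 gives

$$V^{\pi_D}\ge\big(\hat u(K,\pi_D)-\eta\big)-(2\epsilon+\eta)\ge V^*-2\epsilon-3\eta\ge V^*-3\epsilon .\qquad■$$
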